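# Random mixed states between the Hilbert–Schmidt and Bures measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Osipov, Sommers and Życzkowski joined the Hilbert–Schmidt and Bures measures on complex density matrices of size $N$ by a family of ensembles $\mu_x$, $0\le x\le 1/2$. We ask for which $x$ a single random matrix reveals that it does not come from an end point of the family. As $N\to\infty$ there are two critical windows of different widths. The total variation distance to the Hilbert–Schmidt measure is $\mathrm{erf}(Nx^2/2)+o(1)$, and the purity gives an asymptotically optimal test. The distance to the Bures measure changes from 0 to 1 on the scale $1-2x\sim1/N$. In that window it converges to the distance between two explicit Pfaffian processes, which describe the smallest eigenvalues. We also solve the family exactly, before normalisation of the trace. For $0<x<1/2$ its eigenvalue density is given by a determinant of Bessel functions, and all correlation functions are Pfaffians with an explicit kernel. The rectangular version of this kernel gives all correlations of the proper delay times of a chaotic cavity with equivalent non-ideal channels and broken time-reversal symmetry.

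## 1. Introduction

The two standard probability measures on density matrices of size $N$ are the Hilbert–Schmidt measure $\mu_{\rm HS}$ [2] and the Bures measure $\mu_{\rm B}$ [3, 4]. Osipov, Sommers and Życzkowski [1] showed that one recipe produces both. Let $A$ be a square complex Ginibre matrix and $U$ an independent Haar unitary matrix, and put

$$
W=(y+xU)AA^\dagger(y+xU^\dagger),\qquad \rho_x=\frac{W}{\mathrm{Tr}\,W},\qquad y=1-x. \tag{1}
$$

The law $\mu_x$ of $\rho_x$ is $\mu_{\rm HS}$ at $x=0$ and $\mu_{\rm B}$ at $x=1/2$. It is remarked in [1] that the change from one ensemble to the other happens at a value $x_c(N)$ depending on the dimension. This value is not determined there.

The end points are well understood. At $x=0$ the eigenvalues of $W$ are determinantal, with the Bessel kernel at the hard edge [5]. At $x=1/2$ they form a Pfaffian process, solved by Forrester and Kieburg [6], whose hard edge is described by Meijer $G$-functions [7, 8]. The intermediate ensembles are mentioned in [9] and studied numerically in [10], but we know of no result on their eigenvalue correlations. The interpolating ensemble of Wei and Witte [11] is a different family, defined by deforming the eigenvalue density. The hard-edge transitions of [12, 13] concern coupled Gaussian products and are determinantal.

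We give the transition a statistical meaning. *Given one matrix $\rho$, for which $x$ can one tell that it was drawn from $\mu_x$ rather than from $\mu_{\rm HS}$, or rather than from $\mu_{\rm B}$? Which feature of its spectrum should one look at?* The best test succeeds with probability $(1+d_{\rm TV})/2$, where $d_{\rm TV}$ is the total variation distance. Throughout we write

$$
\varepsilon=1-2x\in[0,1].
$$

**Theorem 1.** *Let $x\in[0,1/2]$ depend on $N$ in any way.*

*(a) As $N\to\infty$,*

$$
d_{\rm TV}(\mu_x,\mu_{\rm HS})=\mathrm{erf}\left(Nx^2/2\right)+o(1).
$$

*A threshold on the purity $\mathrm{Tr}\,\rho^2$ attains this value asymptotically.*

*(b) For every $N$ one has $d_{\rm TV}(\mu_x,\mu_{\rm B})\le\frac{2N}{\pi}\arcsin\varepsilon$. If $N\varepsilon\to\infty$, this distance tends to 1. If $N\varepsilon\to\tau\in(0,\infty)$, then*

$$
d_{\rm TV}(\mu_x,\mu_{\rm B})\longrightarrow d_{\rm TV}(\Pi_\tau,\Pi_0)\in(0,1).
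$$

*Here $\Pi_\tau$ is the limiting point process of the eigenvalues of $N^4\rho_x/2$. It is Pfaffian, with the kernel (14) at $\nu=0$.*

So there is no single critical value. The family leaves $\mu_{\rm HS}$ at $x\sim N^{-1/2}$, through a global change of the spectrum. It reaches $\mu_{\rm B}$ only at $1/2-x\sim N^{-1}$, through a change in the smallest eigenvalues.

Part (b) uses an exact solution of (1), which also covers rectangular $A$. For $A$ of size $N\times2N$, the model turns out to coincide with that of the inverse time-delay matrix of a cavity with non-ideal contacts. There the one-point density was found by Sommers, Savin and Sokolov [15], and the joint law was written as a matrix integral by Grabsch, Savin and Texier [14]. We obtain all its correlation functions in the unitary class with equivalent channels.

Section 2 gives the joint density, section 3 the correlation functions and section 4 their hard-edge limits. The two parts of Theorem 1 are proved in sections 5 and 6. Three auxiliary arguments are placed in the appendices.

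## 2. The interpolating ensemble and its joint density

Let $A$ have size $N\times(N+\nu)$, with $\nu\ge0$ an integer, and density proportional to $e^{-\mathrm{Tr}AA^\dagger}$. The measures $\mu_x$ always refer to $\nu=0$. Given $U$, the matrix $W>0$ has the Wishart density proportional to

$$
(\det T)^{-N-\nu}(\det W)^\nu e^{-\mathrm{Tr}\,T^{-1}W},\qquad T=(y+xU)(y+xU^\dagger). \tag{2}
$$

Write the eigenvalues of $U$ as $-e^{i\theta_j}$, with $|\theta_j|\le\pi$. Those of $T$ are then $t(\theta_j)$, where

$$
t(\theta)=\varepsilon^2+(1-\varepsilon^2)\sin^2(\theta/2).
$$

Brackets denote ensemble averages, and $\overline h=\int_{-\pi}^{\pi}h\,d\theta/2\pi$. The angles $\theta_j$ are determinantal, with a projection kernel and constant density. Hence, for real $h$,

$$
\Big\langle\sum_j h(\theta_j)\Big\rangle=N\overline h,\qquad
\mathrm{Var}\sum_jh(\theta_j)\le N\overline{h^2},\qquad
\Big\langle\prod_j(1-h(\theta_j))\Big\rangle\le e^{-N\overline h}, \tag{3}
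$$

where the last bound requires $0\le h\le1$.

For the rest of this section let $\nu=0$. Given $T$, the trace of $W$ has mean $N\,\mathrm{Tr}\,T$ and variance at most $N^2$. With (3) this gives, uniformly in $\varepsilon$,

$$
N^{-2}\,\mathrm{Tr}\,W-\tfrac12(1+\varepsilon^2)\to0\quad\text{in probability}. \tag{4}
$$

As in [1], set $U=(1-iH)/(1+iH)$ with $H$ Hermitian. The Haar measure becomes $c_N\det(1+H^2)^{-N}dH$, the eigenvalues of $H$ are $\cot(\theta_j/2)$, and $T=(1+\varepsilon^2H^2)/(1+H^2)$. If $C_Ne^{-\mathrm{Tr}W}dW$ denotes the law of $AA^\dagger$, the pair $(W,H)$ has the law

$$
C_Nc_N\,\det(1+\varepsilon^2H^2)^{-N}e^{-\mathrm{Tr}\,T^{-1}W}\,dH\,dW. \tag{5}
$$

At $\varepsilon=0$ this is the Gaussian representation of the Bures ensemble used in [1, 4],

$$
C_Nc_N\,e^{-\mathrm{Tr}\,W(1+H^2)}\,dH\,dW. \tag{6}
$$

For $\varepsilon>0$, the determinant in (5) is again a Haar density, now in the variable $\varepsilon H$. (The same change of variables underlies [14].) Put $\varepsilon H=\tan(\Phi/2)$ with $\|\Phi\|<\pi$, and $V=e^{i\Phi}$. Then

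$$
T^{-1}=a-b\cos\Phi=1+2b\sin^2(\Phi/2),\qquad a=\frac{\varepsilon^{-2}+1}{2},\quad b=\frac{\varepsilon^{-2}-1}{2}.
$$

With $dV$ the normalised Haar measure, (5) becomes

$$
C_N\,\varepsilon^{-N^2}e^{-a\,\mathrm{Tr}W+b\,\mathrm{Re}\,\mathrm{Tr}\,VW}\,dV\,dW. \tag{7}
$$

**Theorem 2.** *For $\nu=0$ and $0<\varepsilon<1$, the unordered eigenvalues of $W$ have the density*

$$
\frac{(2/b)^{N(N-1)/2}}{\varepsilon^{N^2}\prod_{k=1}^Nk!}\;
\prod_{i<j}\frac{\lambda_j-\lambda_i}{\lambda_j+\lambda_i}\;
\det\Big[\lambda_i^{\,j-1}I_{j-1}(b\lambda_i)\,e^{-a\lambda_i}\Big]_{i,j=1}^N, \tag{8}
$$

*where $I_k$ is the modified Bessel function.*

**Proof.** The integral over $V$ in (7) is the Brézin–Gross–Witten integral. By [16],

$$
\int e^{b\,\mathrm{Re}\,\mathrm{Tr}\,VW}dV=2^{N(N-1)/2}\prod_{k=0}^{N-1}k!\;\frac{\det[z_i^{\,j-1}I_{j-1}(z_i)]}{\prod_{i<j}(z_j^2-z_i^2)},\qquad z_i=b\lambda_i.
$$

After integration over eigenvectors, $C_N\,dW$ becomes $\prod_{i<j}(\lambda_j-\lambda_i)^2d\lambda\big/\big(N!\prod_{k<N}k!^2\big)$. Multiplying these factors gives (8). ∎

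As a check, let $\varepsilon\to0$ and use $I_k(z)\sim e^z/\sqrt{2\pi z}$. One recovers the Bures density with the constant $2^{N^2-N}\pi^{-N/2}/\prod_{k=1}^Nk!$, in agreement with [4].

## 3. Correlation functions

Now let $\nu\ge0$ be any integer. Define a weight $g$ and a linear map $\mathcal B$ on power series by

$$
g(\lambda,t)=\frac{\lambda^\nu e^{-\lambda/t}}{\nu!\,t^{\nu+1}},\qquad
\mathcal B:\ t^j\mapsto\frac{\nu!}{(\nu+j)!}\,\lambda^j,
$$

with $g(\lambda,0)=0$. Then $\int_0^\infty(\mathcal Bp)(\lambda)\,g(\lambda,t)\,d\lambda=p(t)$ for polynomials $p$ and $t>0$.

For $\varepsilon<1$, $\cos\theta$ is an affine function of $t=t(\theta)$, so $\sin n\theta/\sin\theta$ is a polynomial in $t$. For $n\ge0$ put

$$
R_n=\mathcal B\Big[\frac{\sin n\theta}{\sin\theta}\Big],\qquad
Q_n(\lambda)=\int_{-\pi}^{\pi}g(\lambda,t(\theta))\cos n\theta\,\frac{d\theta}{2\pi}.
$$

For two sequences of functions write

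$$
[F,G]_n(\lambda,\lambda')=F_{n+1}(\lambda)G_n(\lambda')-F_n(\lambda)G_{n+1}(\lambda').
$$

**Theorem 3.** *For all $N\ge1$, $\nu\ge0$ and $0\le\varepsilon<1$, the $m$-point correlation function of the eigenvalues of $W$ is $\mathrm{Pf}[K_N(\lambda_i,\lambda_j)]_{i,j=1}^m$, where*

$$
K_N=\begin{pmatrix}
\sum_{n=0}^{N-1}[R,R]_n&\sum_{n=0}^{N-1}[R,Q]_n\\[4pt]
\sum_{n=0}^{N-1}[Q,R]_n&-\sum_{n=N}^{\infty}[Q,Q]_n
\end{pmatrix}. \tag{9}
$$

The map $\mathcal B$ is the usual way to carry a determinantal kernel through multiplication by a Ginibre matrix [17], and the Pfaffian algebra below is of the kind used in [18]. What makes the model solvable is that the average over $U$ produces a tridiagonal skew form.

**Proof.** Let $p_0=1$, $p_k(t(\theta))=2\cos k\theta$ for $k\ge1$, and $P_k=\mathcal Bp_k$. Then

$$
R_n=P_{n-1}+P_{n-3}+\cdots,\qquad P_k=R_{k+1}-R_{k-1}\quad(R_{-1}:=0). \tag{10}
$$

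Given $T$, the eigenvalue density of (2) is proportional to $\det[P_k(\lambda_i)]\det[g(\lambda_i,t(\theta_j))]$, by the Harish-Chandra–Itzykson–Zuber formula. Let $f$ be continuous with compact support in $(0,\infty)$. Andréief's identity gives

$$
\Big\langle\prod_i(1+f(\lambda_i))\Big\rangle=
\Big\langle\frac{\det[F_k(\theta_j)]}{\prod_{i<j}(2\cos\theta_j-2\cos\theta_i)}\Big\rangle, \tag{11}
$$

where $F_k(\theta)=p_k(t(\theta))+\int f(\lambda)P_k(\lambda)g(\lambda,t(\theta))\,d\lambda$ for $0\le k<N$. Each $F_k$ is a smooth function of $\cos\theta$, even when $\varepsilon=0$.

By Lemma 1 in Appendix A, the average (11) equals $\mathrm{Pf}(D\Omega D^T)$, where

$$
D_{kn}=\delta_{kn}+\int fP_kQ_n\,d\lambda,\qquad \Omega_{n,n+1}=-\Omega_{n+1,n}=1,
$$

and the other entries of $\Omega$ vanish. Here $k<N$, while $n$ has no upper bound. The indices start at $0$ for even $N$. For odd $N$ they start at $-1$, with $P_{-1}=Q_{-1}=0$.

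This Pfaffian is a polynomial in the measure $f\,d\lambda$, with continuous coefficient kernels. So the $m$-point function is the coefficient of $w_1\cdots w_m$ when $f\,d\lambda$ is replaced by $\sum_iw_i\delta_{\lambda_i}$. After that replacement $D=E+PwQ^T$, where

$$
E=(\delta_{kn}),\qquad P=(P_k(\lambda_i)),\qquad Q=(Q_n(\lambda_i)),\qquad w=\mathrm{diag}(w_i).
$$

Put $\Omega_0=E\Omega E^T$, $Y=E\Omega Q$, $Z=Q^T\Omega Q$ and $C=(P\ \ Y)$. Then $\mathrm{Pf}\,\Omega_0=1$ and

$$
D\Omega D^T=\Omega_0+C\Lambda C^T,\qquad
\Lambda=\begin{pmatrix}wZw&-w\\ w&0\end{pmatrix},\qquad
\Lambda^{-1}=\begin{pmatrix}0&w^{-1}\\-w^{-1}&Z\end{pmatrix}.
$$

The matrix determinant lemma, with the sign fixed at $C=0$, gives

$$
\mathrm{Pf}(D\Omega D^T)=\frac{\mathrm{Pf}(\Lambda^{-1}+C^T\Omega_0^{-1}C)}{\mathrm{Pf}\,\Lambda^{-1}}.
$$

Interleave the two groups of $m$ indices, so that $\mathrm{Pf}\,\Lambda^{-1}=\prod_i w_i^{-1}$. The required coefficient is then the Pfaffian of the antisymmetric matrix with blocks

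$$
K_{11}=P^T\Omega_0^{-1}P,\qquad K_{12}=P^T\Omega_0^{-1}Y,\qquad K_{22}=Z+Y^T\Omega_0^{-1}Y.
$$

For $k<l$, the entry $(\Omega_0^{-1})_{kl}$ is $-1$ if $k\equiv N$ and $l\equiv N-1\pmod 2$, and is zero otherwise. The column of $Y$ belonging to $\lambda$ is $\Omega_0EQ(\lambda)+e_{N-1}Q_N(\lambda)$, where $e_{N-1}$ is the last basis vector. Therefore

$$
\begin{aligned}
K_{11}(\lambda,\lambda')&=\sum_{l<N,\ l\equiv N-1}\big(P_l(\lambda)R_l(\lambda')-R_l(\lambda)P_l(\lambda')\big),\\
K_{12}(\lambda,\lambda')&=\sum_{k<N}P_k(\lambda)Q_k(\lambda')-R_{N-1}(\lambda)Q_N(\lambda').
\end{aligned} \tag{12}
$$

By (10), these are the entries in the first row of (9). Finally, $Z=-\sum_{n\ge0}[Q,Q]_n$ and $Y^T\Omega_0^{-1}Y=\sum_{n<N}[Q,Q]_n$, which gives $K_{22}$. ∎

**Proper delay times.** Consider the random matrix model of a chaotic cavity with broken time-reversal symmetry and $N$ channels, each of transmission $4\varepsilon/(1+\varepsilon)^2$, where $0<\varepsilon<1$. Let $\Gamma$ be the inverse of the symmetrised Wigner–Smith matrix, with times in units of the Heisenberg time. By eq. (10) of [14], its density is proportional to

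$$
(\det\Gamma)^N\int dH\,\frac{\det(1+H^2)^N}{\det(1+\varepsilon^2H^2)^{2N}}\exp\Big(-\varepsilon\,\mathrm{Tr}\,\frac{1+H^2}{1+\varepsilon^2H^2}\,\Gamma\Big).
$$

By (2), this is the law of $W/\varepsilon$ for $\nu=N$. Thus *the inverse proper delay times form a Pfaffian process with kernel $\varepsilon K_N(\varepsilon\gamma,\varepsilon\gamma')$, taken at $\nu=N$.*

## 4. Crossover at the hard edge

For $\tau\ge0$ and $\sigma,u>0$ define

$$
q_\sigma(u)=\frac1\pi\int_{-\infty}^{\infty}g(u,\tau^2+k^2)\cos2\sigma k\;dk,\qquad
r_\sigma=\mathcal B\bigg[\frac{\sin\big(2\sigma\sqrt{t-\tau^2}\big)}{2\sqrt{t-\tau^2}}\bigg]. \tag{13}
$$

The function in brackets is entire in $t$. Write $\{f,h\}(u,v)=\partial_\sigma f_\sigma(u)\,h_\sigma(v)-f_\sigma(u)\,\partial_\sigma h_\sigma(v)$.

**Theorem 4.** *Fix $\nu\ge0$, and let $N\to\infty$ with $0\le\varepsilon<1$.*

*(a) If $N\varepsilon\to\tau\in[0,\infty)$, the eigenvalues of $N^2W$ converge to the Pfaffian process with kernel*

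$$
\mathcal K_\tau=\begin{pmatrix}
\int_0^1\{r,r\}\,d\sigma&\int_0^1\{r,q\}\,d\sigma\\[4pt]
\int_0^1\{q,r\}\,d\sigma&-\int_1^\infty\{q,q\}\,d\sigma
\end{pmatrix}. \tag{14}
$$

*(b) If $N\varepsilon\to\infty$, the eigenvalues of $NW/\varepsilon$ converge to the determinantal process with the Bessel kernel $\int_0^1J_\nu(2\sqrt{\sigma u})J_\nu(2\sqrt{\sigma v})\,d\sigma$.*

*In both cases the correlation functions converge locally uniformly, and the point processes on $(0,\infty)$ converge in law.*

**Proof.** It is enough to prove locally uniform convergence of the kernels. Indeed, Hadamard's inequality then bounds the $m$-point functions by $C^m(2m)^{m/2}$ on compact sets, so the generating functionals converge. Part (b) is treated in Appendix B.

For (a), put $\lambda=u/N^2$, $\theta=2k/N$ and $\sigma=n/N$, with $u$ in a compact subset of $(0,\infty)$. If $s=N^2t$ stays in a bounded subset of $\mathbb C$, then $k^2\to s-\tau^2$. Uniformly for $n\le N$,

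$$
\frac{\sin n\theta}{N\sin\theta}-\frac{\sin2\sigma k}{2k}\to0,\qquad
\frac{\sin(n+1)\theta-\sin n\theta}{\sin\theta}-\cos2\sigma k\to0.
$$

The map $\mathcal B$ commutes with dilations, and it preserves locally uniform convergence by Cauchy's estimates. So $R_n/N-r_\sigma(u)$ and $R_{n+1}-R_n-\partial_\sigma r_\sigma(u)$ tend to zero uniformly.

Next let $G(k)=g(u,N^2t(2k/N))$ and $G_1(k)=N(e^{2ik/N}-1)G(k)$. With integrals over the period $|k|\le\pi N/2$,

$$
\frac{Q_n}{N}=\frac1\pi\int e^{2i\sigma k}G\,dk,\qquad
Q_{n+1}-Q_n=\frac1\pi\int e^{2i\sigma k}G_1\,dk.
$$

The function $N^2t(2k/N)$ is at least $ck^2$, and its derivative is at most $2|k|$ in modulus. Hence, for $j=0,1$,

$$
|\partial_k^jG|\le C(1+|k|)^{-2-j},\qquad |\partial_k^jG_1|\le C(1+|k|)^{-1-j}.
$$

Integrate by parts once; by periodicity there are no boundary terms. Both integrals are then seen to be $O(1/\sigma)$. By dominated convergence they tend to $q_\sigma(u)$ and $\partial_\sigma q_\sigma(u)$ when $n/N\to\sigma>0$. To control small $\sigma$, note that $Q_n/N$ is bounded, and that $N^{-1}\sum_n(Q_{n+1}-Q_n)^2\le C$ by Parseval's identity.

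Now write each bracket in (9) in terms of differences, for example

$$
[R,Q]_n=(R_{n+1}-R_n)(\lambda)\,Q_n(\lambda')-R_n(\lambda)\,(Q_{n+1}-Q_n)(\lambda').
$$

The entries of $N^{-2}K_N(u/N^2,v/N^2)$ become Riemann sums for (14). Their summands are bounded in $L^2(d\sigma)$ on $[0,1]$, and those of the last entry are $O(\sigma^{-2})$ on $[1,\infty)$. So the sums converge. The argument allows $u$ and $v$ to vary along convergent sequences, so the convergence is locally uniform. ∎

For $\nu=0$ we call the process (14) $\Pi_\tau$. By (4), it is also the limit of the eigenvalues of $N^4\rho_x/2$. In particular, $\Pi_0$ is the hard-edge process of the Bures ensemble.

## 5. Leaving the Hilbert–Schmidt measure

We prove Theorem 1(a). Write $T=(x^2+y^2)(1+\kappa X)$, where

$$
X=\frac{U+U^\dagger}{2},\qquad\kappa=\frac{2xy}{x^2+y^2}.
$$

We have $\kappa\ge2x$, and $\kappa\sim2x$ as $x\to0$. Passing to subsequences, we may assume that $N\kappa^2$ and $4Nx^2$ tend to a common limit $\xi\in[0,\infty]$. The symbol $O_P(1)$ denotes a sequence bounded in probability. We use three known facts.

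1. A real function $F$ on $U(N)$ with Hilbert–Schmidt Lipschitz constant $L$ satisfies $\langle e^{s(F-\langle F\rangle)}\rangle\le e^{Cs^2L^2/N}$, with an absolute constant $C$ [19, chapter 5].
2. For any nonzero deterministic matrices $B$, the variable $\mathrm{Re}\,\mathrm{Tr}\,UB\big/\sqrt{\mathrm{Tr}\,BB^\dagger/2N}$ is asymptotically standard normal [20].
3. The pair $\big(\mathrm{Tr}AA^\dagger/N-N,\ \mathrm{Tr}(AA^\dagger)^2/N^2-2N\big)$ is asymptotically centred Gaussian, with variances $1$ and $18$ and covariance $4$ [21].

For Hermitian $B$ we have $\langle\mathrm{Tr}\,XB\rangle=0$ and $\langle\mathrm{Tr}(XB)^2\rangle=(\mathrm{Tr}B)^2/2N$. If the operator norm of $B$ is bounded, the first fact therefore gives

$$
\mathrm{Tr}\,XB=O_P(1),\qquad \mathrm{Tr}(XB)^2=\frac{(\mathrm{Tr}B)^2}{2N}+O_P(1). \tag{15}
$$

**Distribution of purity.** Take $B=NAA^\dagger/\mathrm{Tr}AA^\dagger$. Its norm is at most 5 with probability tending to 1. By the third fact, $\mathrm{Tr}B^2-2N$ is asymptotically centred normal with variance $18-32+16=2$. Moreover,

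$$
N^2\,\mathrm{Tr}\rho_x^2=\frac{\mathrm{Tr}B^2+2\kappa\,\mathrm{Tr}\,XB^2+\kappa^2\,\mathrm{Tr}(XB)^2}{(1+\kappa\,\mathrm{Tr}(XB)/N)^2}.
$$

With (15) this yields

$$
\mathcal P_N:=N^2\,\mathrm{Tr}\rho_x^2-2N=(\mathrm{Tr}B^2-2N)+\tfrac12N\kappa^2+O_P(\kappa).
$$

If $\xi=\infty$, the purity separates the two measures and we are done. If $\xi<\infty$, then $\mathcal P_N$ tends in law to $\mathcal N(0,2)$ under $\mu_{\rm HS}$ and to $\mathcal N(\xi/2,2)$ under $\mu_x$. The distance between these normal laws is $\mathrm{erf}(\xi/8)$, and a threshold test attains it.

**No other test does better.** We use a second moment argument of the type familiar from random graphs [22]. Let $\xi<\infty$ and $L_N=d\mu_x/d\mu_{\rm HS}$. Relative to the law of $AA^\dagger$, the matrix $\widetilde W=W/(x^2+y^2)$ has the density

$$
\Big\langle\det(1+\kappa X)^{-N}\exp\big(-\mathrm{Tr}[(1+\kappa X)^{-1}-1]\widetilde W\big)\Big\rangle_U .
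$$

Square this density, using an independent copy $X'$ of $X$, and integrate over $\widetilde W$. Since $L_N$ is a conditional expectation of this density, Jensen's inequality gives

$$
\langle L_N^2\rangle_{\rm HS}\le\big\langle\det(1-\kappa^2XX')^{-N}\big\rangle
=\Big\langle\exp\Big(N\kappa^2\,\mathrm{Tr}XX'+\tfrac12N\kappa^4\,\mathrm{Tr}(XX')^2+O(N^2\kappa^6)\Big)\Big\rangle.
$$

The last term in the exponent tends to zero uniformly. The middle term is bounded, and it tends to zero in probability by (15). Since $\mathrm{Tr}X'^2/N\to1/2$, the second fact shows that $\mathrm{Tr}XX'$ tends in law to $\mathcal N(0,1/4)$. Its exponential moments are bounded by the first fact. Hence

$$
\limsup\,\langle L_N^2\rangle_{\rm HS}\le e^{\xi^2/8}.
$$

Let $\Lambda(z)=e^{\xi z/4-\xi^2/16}$ be the density of $\mathcal N(\xi/2,2)$ relative to $\mathcal N(0,2)$. In $L^2(\mathcal N(0,2))$ its squared norm is exactly $e^{\xi^2/8}$. So for bounded continuous $f$,

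$$
\limsup\,\big\langle(L_N-f(\mathcal P_N))^2\big\rangle_{\rm HS}\le\|\Lambda\|_2^2-2(\Lambda,f)+\|f\|_2^2=\|\Lambda-f\|_2^2 .
$$

Letting $f$ approach $\Lambda$, we obtain $\frac12\langle|L_N-1|\rangle_{\rm HS}\to\frac12\|\Lambda-1\|_1=\mathrm{erf}(\xi/8)$. Since $\xi/8=\lim Nx^2/2$, Theorem 1(a) follows. ∎

## 6. Approaching the Bures measure

We now prove Theorem 1(b).

**An exact likelihood ratio.** Let $0<\varepsilon<1$. In (7) put $S=\sin(\Phi/2)$, and let $\varphi_j$ be the eigenvalues of $\Phi$. The numbers $\eta_j=\tan(\varphi_j/4)$ are the eigenvalues of $\eta(S)$, where $\eta(s)=s/(1+\sqrt{1-s^2})$.

The Jacobian of a function of a Hermitian matrix is the product of its divided differences. The Cayley form of the Haar measure therefore gives $dV=c_NJ(S)\,dS$ on $\|S\|<1$, where

$$
J(S)=\prod_{i,j}\frac{\sin\frac{\varphi_i-\varphi_j}{2}}{\sin\frac{\varphi_i}{2}-\sin\frac{\varphi_j}{2}}
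=\prod_{i,j}\frac{1+\eta_i\eta_j}{1-\eta_i\eta_j}
=\exp\sum_{k\ \rm odd}\frac2k\big[\mathrm{Tr}\,\eta(S)^k\big]^2 . \tag{16}
$$

Diagonal factors in the first product are understood as limits. Put $G=\sqrt{2b}\,S$, so that $T^{-1}=1+G^2$. By (7), the law of $(W,G)$ is the Bures law (6), with $G$ in place of $H$, multiplied by

$$
\ell_N=(1-\varepsilon^2)^{-N^2/2}\,J(S)\,\mathbf 1_{\|S\|<1},\qquad S=\frac{\varepsilon G}{\sqrt{1-\varepsilon^2}}. \tag{17}
$$

In particular $d\mu_x/d\mu_{\rm B}=\langle\ell_N\mid\rho\rangle_{\rm B}$.

By (16), $\ell_N\ge1$ whenever $\|S\|<1$. Under (6) this condition fails only if $|\sin(\theta_j/2)|\le\varepsilon$ for some $j$. So (3) gives

$$
d_{\rm TV}(\mu_x,\mu_{\rm B})\le\langle(1-\ell_N)_+\rangle_{\rm B}\le\frac{2N}{\pi}\arcsin\varepsilon .
$$

For $\varepsilon=0$ and $\varepsilon=1$ this bound on the distance is trivial.

We also need an entropy bound. In the ensemble with parameter $x$ we have $\tan(\varphi_j/2)=\varepsilon\cot(\theta_j/2)$, so $\eta_j$ is an odd function of $\theta_j$. For odd $k$, (3) gives $\langle[\mathrm{Tr}\,\eta(S)^k]^2\rangle_x\le N\overline{\eta^{2k}}$. Summing over $k$,

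$$
\langle\log J\rangle_x\le N\,\overline{\log\frac{1+\eta^2}{1-\eta^2}}=\frac N2\,\overline{\log\big(1+\varepsilon^2\cot^2(\theta/2)\big)}=N\log(1+\varepsilon).
$$

Consequently

$$
\langle\ell_N\log\ell_N\rangle_{\rm B}\le N\log(1+\varepsilon)-\tfrac12N^2\log(1-\varepsilon^2). \tag{18}
$$

**The smallest eigenvalue.** The shift $W\to W+s$ in (2) gives the familiar identity $\mathrm{Prob}(\lambda_{\min}>s\mid T)=e^{-s\,\mathrm{Tr}\,T^{-1}}$. Since $\overline{1/t}=1/\varepsilon$,

$$
\mathrm{Prob}_x(N^2\lambda_{\min}\le u)\le\frac{u}{N\varepsilon}.
$$

In the Bures case, (3) gives

$$
1-e^{-m_N(u)}\le\mathrm{Prob}_{\rm B}(N^2\lambda_{\min}\le u)\le m_N(u), \tag{19}
$$

where

$$
m_N(u)=N\,\overline{1-e^{-u/(N^2\sin^2(\theta/2))}}\longrightarrow\frac1\pi\int_{-\infty}^\infty\big(1-e^{-u/k^2}\big)\,dk=2\sqrt{u/\pi}.
$$

Test whether the smallest eigenvalue of $N^4\rho/2$ is at most $u$, and use (4). If $N\varepsilon\to\tau\in(0,\infty]$, then

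$$
\liminf d_{\rm TV}(\mu_x,\mu_{\rm B})\ge\sup_{u>0}\Big(1-e^{-2\sqrt{u/\pi}}-\frac u\tau\Big). \tag{20}
$$

The right-hand side is positive, and it equals 1 for $\tau=\infty$.

**The limit of the distance.** Let $N\varepsilon\to\tau\in(0,\infty)$, and work under the law (6). Denote the eigenvalues of $N^4\rho/2$ by $v_1\le v_2\le\cdots$. Put $\alpha^N=(v_j^{-1/2})_{j\ge1}$, padded with zeros.

The points $v_j$ converge to $\Pi_0$ by Theorem 4, and by (19) none of them escapes to the origin. Lemma 2 in Appendix C, together with (4), makes $\sum_{v_j>u}v_j^{-1/2}$ small in probability for large $u$, uniformly in $N$. Hence $\alpha^N$ converges in law in $\ell^1$ to the corresponding sequence $\alpha$ of $\Pi_0$. By Skorokhod's theorem we may take the convergence to be almost sure.

The density of $W$ is $e^{-\mathrm{Tr}W}$ times a homogeneous function. So $\gamma_N=2\,\mathrm{Tr}W/N^2$ is independent of $\rho$, and it tends to 1 in probability. Given $W$, the matrix $G$ is Gaussian. In the eigenbasis of $W$, the matrix $S$ of (17) can therefore be realised as

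$$
S^N_{ij}=\frac{N\varepsilon}{\sqrt{(1-\varepsilon^2)\gamma_N}}\;\frac{\Xi_{ij}}{\sqrt{v_i+v_j}},\qquad i,j\le N.
$$

Here $\Xi$ is one infinite GUE array with $\langle|\Xi_{ij}|^2\rangle=1$, independent of everything else. Let $S^\infty_{ij}=\tau\,\Xi_{ij}/\sqrt{v_i+v_j}$, formed from the points of $\Pi_0$.

Since $1/(v_i+v_j)\le\alpha_i\alpha_j/2$, convergence of $\alpha^N$ in $\ell^1$ implies that, in probability,

$$
S^N\to S^\infty\ \text{ in Hilbert–Schmidt norm},\qquad \mathrm{Tr}\,S^N\to\sum_iS^\infty_{ii}.
$$

Now $\eta(s)=s/2+O(s^3)$, so we may write $\mathrm{Tr}\,\eta(S)=\frac12\sum_iS_{ii}+\mathrm{Tr}(\eta(S)-S/2)$. On $\|S\|<1$, the last expression in (16) is then a continuous function of the number $\sum_iS_{ii}$ and the Hilbert–Schmidt operator $S$.

Also, $\|S^\infty\|\ne1$ almost surely. Indeed, given $\alpha$, the operator $S^\infty$ is a centred Gaussian vector in a separable Hilbert space. So the distribution function of $\|S^\infty\|$ is positive and log-concave on $(0,\infty)$ [23], and hence continuous there.

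It follows that $\ell_N$ converges in probability to

$$
\ell=e^{\tau^2/2}J(S^\infty)\,\mathbf 1_{\|S^\infty\|<1}.
$$

By (18) the $\ell_N$ are uniformly integrable, so the convergence holds in $L^1$. Averaging over $\gamma_N$ and $\Xi$ gives

$$
\frac{d\mu_x}{d\mu_{\rm B}}\longrightarrow L:=\langle\ell\mid\alpha\rangle\quad\text{in }L^1 .
$$

Under $\mu_x$ the points $v_j$ therefore converge to the process with density $L$ relative to $\Pi_0$. By Theorem 4 this process is $\Pi_\tau$. Thus

$$
d_{\rm TV}(\mu_x,\mu_{\rm B})\to\tfrac12\langle|L-1|\rangle=d_{\rm TV}(\Pi_\tau,\Pi_0).
$$

The limit is positive by (20). It is less than 1 because $\Pi_\tau$ is absolutely continuous with respect to $\Pi_0$. This completes the proof of Theorem 1. ∎

## 7. Concluding remarks

The family (1) was introduced as a sampling recipe, but it is exactly solvable along its whole length. Its two ends behave very differently. For $x\gg N^{-1/2}$ and $1/2-x\gg N^{-1}$, the measure $\mu_x$ is asymptotically singular to both classical measures. Even so, its smallest eigenvalues still obey, after rescaling, the Bessel statistics of the Hilbert–Schmidt ensemble. The Bures hard edge emerges only within a distance of order $1/N$ from $x=1/2$.

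We have characterised the profile $d_{\rm TV}(\Pi_\tau,\Pi_0)$ and bounded it on both sides, but we have no closed formula for it. All our results concern complex matrices. The real family suggested in [1] is not treated here.

## Appendix A. A Pfaffian average over the unitary group

**Lemma 1.** *Let $F_0,\dots,F_{N-1}$ be smooth functions of $\cos\theta\in[-1,1]$, and put $D_{kn}=\overline{F_k\cos n\theta}$ for $n\ge0$. If $N$ is odd, add a row and a column of index $-1$, whose only nonzero entry is $D_{-1,-1}=1$. With $\Omega$ as in section 3,*

$$
\Big\langle\frac{\det[F_k(\theta_j)]}{\prod_{i<j}(2\cos\theta_j-2\cos\theta_i)}\Big\rangle=\mathrm{Pf}(D\Omega D^T).
$$

**Proof.** Both sides are continuous in the $C^N[-1,1]$ norms of the $F_k$. On the left this follows by taking divided differences, and on the right from Parseval's identity. So we may assume that the $F_k$ are polynomials.

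With $z_j=e^{i\theta_j}$,

$$
\frac{|z_i-z_j|^2}{2\cos\theta_j-2\cos\theta_i}=\frac{z_j-z_i}{1-z_iz_j}=:\omega(z_i,z_j).
$$

By Weyl's integration formula the average equals

$$
\frac1{N!}\oint\det[F_k(z_j)]\prod_{i<j}\omega(z_i,z_j)\prod_j\frac{dz_j}{2\pi iz_j}.
$$

The integrand is a Laurent polynomial, so all contours may be moved to a circle of radius less than 1.

For even $N$, Schur's Pfaffian identity in the form of [24] states that $\prod_{i<j}\omega(z_i,z_j)=\mathrm{Pf}[\omega(z_i,z_j)]$. De Bruijn's formula [25] turns the integral into the Pfaffian with entries

$$
\oint\!\!\oint F_k(z)F_l(w)\,\omega(z,w)\,\frac{dz}{2\pi iz}\frac{dw}{2\pi iw}.
$$

Since $\omega(z,w)=\sum_{n\ge0}(z^nw^{n+1}-z^{n+1}w^n)$, these entries are $(D\Omega D^T)_{kl}$.

For odd $N$, apply Schur's identity with an additional first variable $z_0=-1$, for which $\omega(z_0,z_j)=1$. De Bruijn's Pfaffian then acquires the border $D_{k0}$, which equals $(D\Omega D^T)_{-1,k}$. ∎

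## Appendix B. The Bessel regime

**Proof of Theorem 4(b).** For $|t|<\varepsilon^2$, let $z(t)$ be the root of $z+z^{-1}=2(1+\varepsilon^2-2t)/(1-\varepsilon^2)$ with $|z|<1$. Put $h(t)=\sqrt{(1-t)(\varepsilon^2-t)}$. Then

$$
\zeta:=z^{-1}-z=\frac{4h}{1-\varepsilon^2},\qquad\frac{d\log z}{dt}=\frac1h,\qquad
\int_{-\pi}^\pi\frac{\cos n\theta}{t(\theta)-t}\,\frac{d\theta}{2\pi}=\frac{z^n}{h}.
$$

At $t=0$ we have $z_0=(1-\varepsilon)/(1+\varepsilon)$ and $\zeta_0\ge\varepsilon/z_0$.

Since $g(\lambda,t)$ is a series in negative powers of $t$, we have $g(\lambda,t')=\mathrm{Res}_{t=0}\,g(\lambda,t)/(t'-t)$. With $t=\varepsilon s/N$ and $\lambda=\varepsilon u/N$, it follows that

$$
Q_n=\oint_{|s|=1}g(u,s)\,\frac{z^n}{h}\,\frac{ds}{2\pi i},\qquad R_n=\mathcal B\Big[\frac{z^{-n}-z^n}{\zeta}\Big](u),
$$

where $\mathcal B$ acts on the variable $s$. Both operations are bounded by a multiple of the supremum over $|s|=1$, locally uniformly in $u$.

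Put $\delta=1/(N\varepsilon)\to0$. For $|s|\le1$,

$$
h=\varepsilon(1+O(\delta)),\qquad\zeta=\zeta_0(1+O(\delta)),\qquad N\log(z/z_0)=s+O(\delta).
$$

Let $z$ and $w$ be the values of the root at $s$ and $s'$. Then $z-w=O(1/N)$, and both $z-w$ and $z^{-1}-w^{-1}$ are $O(\delta\zeta_0)$.

For $n<N$, the function of $(s,s')$ representing $[R,Q]_n$ is

$$
\frac{(z^{-1}-w)(w/z)^n-(z-w)(zw)^n}{\zeta(s)h(s')}=\frac{e^{n(s'-s)/N}+O(\delta)}{\varepsilon}.
$$

Expanding in power series gives

$$
\mathcal B[e^{-\sigma s}](u)\;\mathrm{Res}_{s'=0}\,g(v,s')e^{\sigma s'}=(v/u)^{\nu/2}J_\nu(2\sqrt{\sigma u})J_\nu(2\sqrt{\sigma v}).
$$

So $(\varepsilon/N)K_{12}$ converges to the Bessel kernel times $(v/u)^{\nu/2}$, a factor that cancels in determinants.

The function representing $[Q,Q]_n$ is $(z-w)(zw)^n/(h(s)h(s'))$, and $1-|zw|\ge\varepsilon/2$ for large $N$. Summing over $n\ge N$ gives $(\varepsilon/N)K_{22}=O(\delta^2z_0^{2N})$.

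The function representing $[R,R]_n$ is

$$
\frac{(z^{-1}-w^{-1})(zw)^{-n}+(z-w)(zw)^n-(z^{-1}-w)(w/z)^n+(w^{-1}-z)(z/w)^n}{\zeta(s)\zeta(s')}.
$$

All four coefficients in the numerator are $O(\zeta_0)$. Summing over $n<N$ gives $(\varepsilon/N)K_{11}=O(z_0^{-2N})$.

Multiplying $K_{11}$ by $\delta z_0^{2N}$ and dividing $K_{22}$ by the same number leaves every Pfaffian unchanged. Both rescaled diagonal entries are then $O(\delta)$, and the limiting Pfaffians are the determinants of the Bessel kernel. ∎

## Appendix C. Counting small eigenvalues

**Lemma 2.** *Let $\varepsilon=\nu=0$, and let $n(u)$ be the number of eigenvalues of $N^2W$ not exceeding $u$. For all $N$ and $u>0$, $\langle n(u)\rangle\le3\lceil u^{1/3}\rceil$. Consequently, for $u\ge1$ and an absolute constant $C$,*

$$
\Big\langle\sum_{N^2\lambda_j>u}(N^2\lambda_j)^{-1/2}\Big\rangle\le Cu^{-1/6}.
$$

**Proof.** By unitary invariance we may take $W=T^{1/2}AA^\dagger T^{1/2}$ with $T$ diagonal. Put $m=\lceil u^{1/3}\rceil$. Delete the rows of $T^{1/2}A$ with $|\theta_j|\le m/N$, and let $d$ be their number. Append $m$ independent Gaussian columns to $A$. Call the resulting Wishart matrix $W'$ and its covariance $T'$. Interlacing gives

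$$
n(u)\le d+m+uN^{-2}\,\mathrm{Tr}\,W'^{-1}.
$$

The new Gaussian factor has $m+d$ more columns than rows, so $\langle W'^{-1}\mid T\rangle=T'^{-1}/(m+d)$. By (3), $\langle d\rangle\le m/\pi$ and $\langle\mathrm{Tr}\,T'^{-1}\rangle\le4N^2/(\pi m)$. Therefore

$$
\langle n(u)\rangle\le\frac m\pi+m+\frac{4u}{\pi m^2}\le3m.
$$

The sum in the second claim is at most $\frac12\int_u^\infty n(v)\,v^{-3/2}dv$, and the stated bound follows. ∎

## References

[1] V. A. Osipov, H.-J. Sommers and K. Życzkowski, Random Bures mixed states and the distribution of their purity, *J. Phys. A* **43** (2010) 055302.

[2] K. Życzkowski and H.-J. Sommers, Induced measures in the space of mixed quantum states, *J. Phys. A* **34** (2001) 7111.

[3] M. J. W. Hall, Random quantum correlations and density operator distributions, *Phys. Lett. A* **242** (1998) 123.

[4] H.-J. Sommers and K. Życzkowski, Bures volume of the set of mixed quantum states, *J. Phys. A* **36** (2003) 10083.

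[5] P. J. Forrester, *Log-Gases and Random Matrices*, Princeton University Press, 2010.

[6] P. J. Forrester and M. Kieburg, Relating the Bures measure to the Cauchy two-matrix model, *Commun. Math. Phys.* **342** (2016) 151.

[7] M. Bertola, M. Gekhtman and J. Szmigielski, Cauchy–Laguerre two-matrix model and the Meijer-G random point field, *Commun. Math. Phys.* **326** (2014) 111.

[8] P. J. Forrester and S.-H. Li, Fox H-kernel and θ-deformation of the Cauchy two-matrix model and Bures ensemble, arXiv:1811.03183.

[9] K. Życzkowski, K. A. Penson, I. Nechita and B. Collins, Generating random density matrices, *J. Math. Phys.* **52** (2011) 062201.

[10] P. B. Slater, Extensions of generalized two-qubit separability probability analyses to higher dimensions, additional measures and new methodologies, arXiv:1809.09040.

[11] L. Wei and N. Witte, Quantum interpolating ensemble: biorthogonal polynomials and average entropies, arXiv:2103.04231.

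[12] G. Akemann and E. Strahov, Hard edge limit of the product of two strongly coupled random matrices, arXiv:1511.09410.

[13] D.-Z. Liu, Singular values for products of two coupled random matrices: hard edge phase transition, arXiv:1602.00634.

[14] A. Grabsch, D. V. Savin and C. Texier, Wigner–Smith time-delay matrix in chaotic cavities with non-ideal contacts, *J. Phys. A* **51** (2018) 404001.

[15] H.-J. Sommers, D. V. Savin and V. V. Sokolov, Distribution of proper delay times in quantum chaotic scattering: a crossover from ideal to weak coupling, *Phys. Rev. Lett.* **87** (2001) 094101.

[16] R. Brower, P. Rossi and C.-I Tan, The external field problem for QCD, *Nucl. Phys. B* **190** (1981) 699.

[17] T. Claeys, A. B. J. Kuijlaars and D. Wang, Correlation kernels for sums and products of random matrices, *Random Matrices Theory Appl.* **4** (2015) 1550017.

[18] E. M. Rains, Correlation functions for symmetrized increasing subsequences, arXiv:math/0006097.

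[19] E. Meckes, *The Random Matrix Theory of the Classical Compact Groups*, Cambridge University Press, 2019.

[20] E. Meckes, Linear functions on the classical matrix groups, *Trans. Amer. Math. Soc.* **360** (2008) 5355.

[21] Z. D. Bai and J. W. Silverstein, CLT for linear spectral statistics of large-dimensional sample covariance matrices, *Ann. Probab.* **32** (2004) 553.

[22] S. Janson, Random regular graphs: asymptotic distributions and contiguity, *Combin. Probab. Comput.* **4** (1995) 369.

[23] C. Borell, Convex measures on locally convex spaces, *Ark. Mat.* **12** (1974) 239.

[24] J. R. Stembridge, Nonintersecting paths, Pfaffians, and plane partitions, *Adv. Math.* **83** (1990) 96.

[25] N. G. de Bruijn, On some multiple integrals involving determinants, *J. Indian Math. Soc.* **19** (1955) 133.
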